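# The Limits of Parity Ray Pacing in Self-Play

Claude

*Autonomous unpublished manuscript*

## Abstract

The parity ray regularizer of Celli, Colini-Baldeschi, Kroer and Sodomka lets a bidder in repeated second-price auctions pursue a target distribution of impressions. Their algorithm has regret $O(T^{1/2})$ against the best allocation in hindsight when prices are i.i.d. We study what remains of this guarantee when values and categories are still i.i.d., but prices are set by other bidders with parity objectives.

With the Euclidean reference function and the step size of their experiments, the algorithm can have linear regret, for any number $n\ge2$ of bidders and with no binding budget. We then give a two-bidder, two-category market in which all bidding strategies have total regret $\Omega(T^{2/3})$. This bound assumes only that a bidder cannot see her rival's current value, and never exceeds her own value by more than twice the regularizer's Lipschitz constant.

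The rate is tight for any fixed number of bidders and categories. When budgets are slack, the original decentralized update attains it with a new step-size schedule. When budgets bind, it is attained by bidders who pool past data and have unlimited computation. Finally, for slack budgets and a horizon known only to be one of $J$ candidates, the optimal worst-case exponent is the positive root of $\beta^J+2\beta=2$, which tends to $1$.

## 1 Introduction

Online advertising is largely sold through repeated auctions in which the platform bids on behalf of its advertisers. Each advertiser reports values and a budget, and a *proxy bidder* turns them into bids. Some advertisers also care about who sees their ads. A survey, for instance, should reach each group of users in the right proportion.

Celli et al. [7] express such preferences through the *parity ray regularizer*. They optimize it with a dual descent method whose regret is $O(T^{1/2})$. Their analysis takes prices to be i.i.d., on the grounds that one bidder has little influence on a large market. They also stress that the method is decentralized, so that a platform can run one copy per advertiser. In that case, however, the prices faced by one copy are the bids of the others. We call this situation *self-play*. Livni Navon et al. [15] name the dynamics of markets with many fairness-constrained bidders as a direction for future work. Appendix A discusses earlier results in more detail.

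Self-play creates a difficulty even without budgets. A bidder who wants a balanced audience treats impressions of different categories as complements, and does not care when she buys them. In hindsight, any movement of their relative price is therefore a missed arbitrage. Yet the relative price must move if one category is in short supply. A shortage of size $\epsilon$ takes about $\epsilon^{-2}$ rounds to detect. Ignoring it costs $\epsilon T$, while reacting to it leaves the first $\epsilon^{-2}$ rounds mispriced. At $\epsilon=T^{-1/3}$ both costs equal $T^{2/3}$.

**Our contributions.** We show that this trade-off determines the optimal regret.

- The Euclidean version of the algorithm of [7], with the step size used there, has linear regret in a simple market with any number $n\ge2$ of bidders (Theorem 1).
- In a market with two bidders and slack budgets, total regret is $\Omega(T^{2/3})$ for all strategies with private current values and bounded overbidding (Theorem 2). The bidders may share all past data and their randomness, and may use unlimited computation.
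- For slack budgets, regret $O(T^{2/3})$ is achieved by changing only the step sizes (Theorem 3). For general budgets, it is achieved by a scheme that pools past data and is not claimed to be efficient (Theorem 4). The constants depend on the numbers of bidders and categories.
- For slack budgets, Theorems 2 and 3 also give the exact exponent when the horizon is one of $J$ candidates. Consequently, without knowledge of the horizon, the same class of strategies admits no exponent below $1$ that is valid for every bound on the values.

## 2 Double pacing for auction markets

There are $n$ bidders and $m$ categories. In round $t$, an input $(v_{1t},\dots,v_{nt},p_t,c_t)$ is drawn i.i.d. from an unknown distribution $P$. Here $v_{it}\in[0,\bar v]$ is the value of bidder $i$, $p_t\in[0,\bar v]$ is an outside price, and the category vector $c_t$ lies in the probability simplex $\Delta^m$. We write $\Delta^m_+=\{z\in\mathbb R^m_{\ge0}:\sum_j z_j\le1\}$, and $\|\cdot\|$ denotes the Euclidean norm.

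Bidder $i$ submits a bid $b_{it}\in\mathbb R$ and faces the price
$$d_{it}=\max\Big\{p_t,\ \max_{j\ne i}b_{jt}\Big\}.$$
The highest bid wins if it is at least $p_t$, so a negative bid is an abstention. Ties are broken by any rule that does not look at future inputs. We set $x_{it}=1$ if bidder $i$ wins, in which case she pays $d_{it}$, and $x_{it}=0$ otherwise. The case $n=1$ is the model of [7].

Bidder $i$ has a budget $\rho_iT$, a target $\hat x_i\in\Delta^m$, and a parity ray regularizer
$$R_i(z)=-\min_{\gamma\in[0,1]}D(\gamma\hat x_i;z).$$
We use only the following properties. They hold under the assumptions of [7] whenever $D(0;0)=0$.

**Assumption 1.** Each $R_i$ is concave and $L$-Lipschitz in the $\ell_1$ norm on $\Delta^m_+$, where $L>0$. Moreover, $R_i\le0=R_i(0)$.

Our lower bounds use two categories, the uniform target and the $\ell_1$ distance. This gives
$$R^\circ(z)=-|z_1-z_2|,$$
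with $L=1$. The $\ell_2$ distance gives $R^\circ/\sqrt2$, which differs only by a change of currency. For two categories we write $a_t=c_{t,1}-c_{t,2}$.

The algorithm of [7] bids $(v_{it}-\langle\lambda_{it},c_t\rangle)/(1+\mu_{it})$, where $\mu_{it}$ controls spending and $\lambda_{it}$ controls parity. We take the Euclidean reference function and zero initial multipliers. If no price exceeds $\rho_i$, then $\mu_{it}$ stays at zero and the algorithm reads as follows.

> **Algorithm 1** (bidder $i$, step sizes $\eta_t$). Set $\lambda_{i1}=0$. In round $t$:
> 1. Bid $b_{it}=v_{it}-\langle\lambda_{it},c_t\rangle$ and observe $x_{it}$.
> 2. Choose $\bar x_{it}\in\arg\max_{z\in\Delta^m_+}\{R_i(z)+\langle\lambda_{it},z\rangle\}$.
> 3. Set $g_{it}=\bar x_{it}-c_tx_{it}$ and $\lambda_{i,t+1}=\lambda_{it}-\eta_tg_{it}$.

## 3 Problem description

We apply the benchmark of [7] to the prices that actually occur. For $y\in[0,1]^T$, let
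$$U_i(y)=\sum_{t=1}^T(v_{it}-d_{it})y_t+TR_i\Big(\frac1T\sum_{t=1}^Tc_ty_t\Big).$$
The regret of bidder $i$ and the total regret are
$$\mathrm{Reg}_i(T)=\max\Big\{U_i(y):y\in[0,1]^T,\ \sum_td_{it}y_t\le\rho_iT\Big\}-U_i(x_i),\qquad \mathrm{Reg}(T)=\sum_i\mathrm{Reg}_i(T).$$
Both are nonnegative whenever budgets are respected.

**Definition 1 (Admissible profile).** A profile of bidding strategies is *admissible* if it respects all budgets and satisfies two conditions.

- The bid $b_{it}$ is a function of $(v_{it},c_t)$, the complete inputs of all earlier rounds, and a random seed that the bidders may share.
- $b_{it}\le v_{it}+2L$.

An item adds at most $v_{it}+L$ to a bidder's objective before payment, so the second condition is weaker than the usual no-overbidding requirement.

We call budgets *slack* if $\rho_i\ge\bar v+2L$ for all $i$. The budget constraints are then vacuous, and $\mathrm{Reg}(T)$ is defined for every $T$ along a single run.

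With slack budgets and $\eta_t\le L$, Algorithm 1 is admissible. Indeed, a coordinate of $\lambda_{it}$ below $-L$ forces the same coordinate of $\bar x_{it}$ to vanish, so no coordinate ever falls below $-2L$.

All our proofs rest on a dual description of regret (proofs are in Appendix B). Define
$$R_i^*(\lambda)=\max_{z\in\Delta^m_+}\{R_i(z)+\langle\lambda,z\rangle\},\qquad \Gamma_i(\lambda,z)=R_i^*(\lambda)-\langle\lambda,z\rangle-R_i(z)\ge0.$$
For $x\in\{0,1\}$, let $\mathrm{err}(u,x)=\max\{u,0\}-ux$. This function is nonnegative and $1$-Lipschitz in $u$. Finally, let $z_i=\frac1T\sum_tc_tx_{it}$.

**Lemma 1.** *The following hold on every run.*

*(a) For all $\mu\ge0$ and $\lambda\in\mathbb R^m$,*
$$\mathrm{Reg}_i(T)\le\sum_t\mathrm{err}\big(v_{it}-\langle\lambda,c_t\rangle-(1+\mu)d_{it},\,x_{it}\big)+\mu\Big(\rho_iT-\sum_td_{it}x_{it}\Big)+T\,\Gamma_i(\lambda,z_i).$$

*(b) Suppose the profile is admissible, budgets are slack, and $R_i=\ell R^\circ$ with $\ell>0$. Put $S_i=\sum_ta_tx_{it}$ and $e_{it}(\theta)=\mathrm{err}(v_{it}-\theta a_t-d_{it},x_{it})$. Then*
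$$\mathrm{Reg}_i(T)=\min_{|\theta|\le\ell}\Big\{\sum_te_{it}(\theta)+\big(\ell|S_i|-\theta S_i\big)\Big\}.\tag{1}$$

Every term in (1) is nonnegative. Low regret thus requires one multiplier $\theta$ that explains almost all of the bidder's wins and losses. If her audience is noticeably unbalanced, this multiplier must be close to $\pm\ell$.

## 4 Linear regret with a constant step size

Consider $n$ bidders with regularizer $R^\circ$, slack budgets, and value $3$ for every item. The outside price is $0$, and $a_t\in\{-1,1\}$ has mean $\epsilon$.

**Theorem 1.** *Let $T$ exceed a suitable absolute constant, let $n\ge2$, and let $0<\eta\le\min\{10^{-3},\,n/(20\sqrt T)\}$. Suppose all bidders run Algorithm 1 with constant step size $\eta$. Then there is $\epsilon\in(0,1]$ such that $\mathbb E\,\mathrm{Reg}(T)\ge T/200$. If also $\eta T>2n$, then $\mathbb E\,\mathrm{Reg}(T)\ge nT/400$.*

In this market, shifting all multipliers by the same amount changes the prices but not the winner. A slight shortage therefore makes prices drift for the whole horizon, and the drift never corrects the shortage.

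The experiments of [7] use $\eta=0.1/\sqrt T$. With this step size, the average bidder can have regret at least $T/400$ for any $2\le n<\sqrt T/20$. A large number of bidders is thus not enough to justify treating prices as i.i.d.

## 5 A lower bound for all admissible profiles

We treat known and uncertain horizons together. The bidders are told that the horizon is one of $T_1<\dots<T_J$, and $J=1$ is the usual setting. Let $\beta=\beta_J$ be the root in $(0,1)$ of
$$\beta^J+2\beta=2.$$
Then $\beta_1=2/3$, $\beta_2=\sqrt3-1$, and $\beta_J$ increases to $1$.

**The market.** Given $T$, put $T_j=\lceil T^{\beta^{J-j}}\rceil$ for $j=0,\dots,J$, so that $T_J=T$. Let
$$\ell=12J-2,\qquad h=8J,\qquad s=16J-3,\qquad M=2s(s+1)+2.$$
There are two bidders with regularizer $\ell R^\circ$ and slack budgets, so $L=\ell$. The outside price is $0$. The two values and the category are independent. Each value is uniform on $V=\{\ell+1,\dots,\ell+M\}$. Under the distribution $P_\pm$, the category $a_t\in\{-1,1\}$ has mean $\pm\epsilon$, where $\epsilon=1/(4\sqrt{T_0})$. Dividing all amounts of money by $\ell$ gives an equivalent market with regularizer $R^\circ$.

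The argument sketched in the introduction presumes a common market price. General strategies need not produce one. For example, one bidder might stand ready to absorb a surplus of the first category, and the other a surplus of the second. The next lemma rules out such arrangements.

Fix the seed and the inputs before round $t$. The *plan* of round $t$ consists of the two bid functions $b_i(v_i,a)$ and the resulting outcome for each $(v_1,v_2,a)$. For $k\in\{-\ell,\dots,\ell\}^2$, call a plan *$k$-consistent* if $e_{it}(k_i)<1$ for both bidders and every $(v_1,v_2,a)$.

**Lemma 2.** *Every $k$-consistent plan of an admissible profile has the following properties.*

*(a) The item is always sold.*

*(b) If the plan is also $k'$-consistent, then $\|k-k'\|_\infty\le2$.*

*(c) Suppose $k_1\ge h$ and $k_2\le-h$. When $a=1$, bidder 1 wins at most $M^2/2-1$ of the $M^2$ value pairs. When $a=-1$, the same holds for bidder 2.*

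**Theorem 2.** *For every $J\ge1$ there is $\kappa>0$ such that the following holds for all sufficiently large $T$. For every admissible profile in the market above, there are $j\in\{1,\dots,J\}$ and $P\in\{P_+,P_-\}$ with*
$$\mathbb E_P\,\mathrm{Reg}(T_j)\ge\kappa\,T_j^{\beta_J}.$$
*In particular, when the horizon is known, $\mathbb E_P\,\mathrm{Reg}(T)\ge\kappa T^{2/3}$.*

Choosing $J$ with $\beta_J>\gamma$ gives the following consequence.

**Corollary 1.** *For every $\gamma<1$ there is $\bar v$ with the following property. Among markets with two bidders, regularizer $R^\circ$, slack budgets and values at most $\bar v$, no admissible profile that is independent of the horizon has $\sup_P\mathbb E_P\,\mathrm{Reg}(T)=O(T^\gamma)$.*

Both conditions of Definition 1 are needed in this market. Without the cap, one bidder can always bid a huge amount while the other abstains. If current values are shared, a bidder with the higher value $v$ can bid $v+\ell$ while the other abstains. In both cases (1) gives zero regret. The regularizer is needed too, since without it truthful bidding has zero regret.

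## 6 Online allocation algorithms

### 6.1 Regret bound with slack budgets

The lower bound suggests that multipliers should move early and then nearly stop. Fix an integer $N\ge1$ and divide time into stages $k=0,1,\dots$. Stage $k$ has length $N_k$ and step size $\eta^{(k)}$, where
$$N_k=2^kN,\qquad \eta^{(k)}=\frac{L}{8^k\sqrt N}.\tag{2}$$
After the first stage, the step size thus decays like $t^{-3}$.

Write $\lambda_t=(\lambda_{it})_i$ and $g_t=(g_{it})_i$. For a random vector $X$, let $\|X\|_{\mathrm{rms}}=(\mathbb E\|X\|^2)^{1/2}$. In this subsection, $C$ denotes constants that depend only on $n,m,L,\bar v$.

**Lemma 3.** *Suppose Assumption 1 holds and all bidders run Algorithm 1 with schedule (2). For every $T$ and every round $t\le T$ of stage $k$,*
$$\|\lambda_t-\lambda_{T+1}\|_{\mathrm{rms}}\le C\,4^{-k},\qquad\Big\|\sum_{t'=1}^Tg_{t'}\Big\|_{\mathrm{rms}}\le C\,\frac{T+N}{\sqrt N}.$$

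**Theorem 3.** *Suppose Assumption 1 holds and budgets are slack. If all bidders run Algorithm 1 with schedule (2), then for every $P$ and $T$,*
$$\mathbb E\,\mathrm{Reg}(T)\le C\big(N+T/\sqrt N\big).$$
*The choice $N=\lceil T^{2/3}\rceil$ gives $O(T^{2/3})$. Moreover, for any candidate horizons $T_1<\dots<T_J$, restarting the algorithm at predetermined times gives $\mathbb E\,\mathrm{Reg}(T_j)\le C\,T_j^{\beta_J}$ for all $j$.*

The bidders need a common clock and schedule, and each observes only her own values, the categories, and her own wins. The theorem requires no density, strong convexity or uniqueness of equilibrium.

### 6.2 Regret bound with general budgets

**Theorem 4.** *Suppose Assumption 1 holds, the horizon is known, and $\rho_i\ge\rho>0$ for all $i$. There is an admissible profile with $\mathbb E\,\mathrm{Reg}(T)\le C\,T^{2/3}$ for every $P$, where $C$ depends only on $n,m,L,\bar v,\rho$.*

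The bidders record the first $\lceil T^{2/3}\rceil$ inputs, compute an equilibrium of the recorded market, and keep its multipliers. Together with Theorem 2, this shows that $2/3$ is the optimal exponent for admissible profiles in the full model. If $P$ is known, the same proof gives $O(T^{1/2})$, so the larger exponent is a cost of learning.

We make no efficiency claim for this scheme. Computing pacing equilibria is PPAD-hard even without a regularizer [8].

## A Related works

For a single decision maker with i.i.d. inputs, regularized allocation admits regret $O(T^{1/2})$ [5, 7, 17], and logarithmic regret under a growth condition [16]. In these works, prices do not react to the algorithm.

Simultaneous learning has mainly been studied for spending constraints. Balseiro and Gur [4] prove convergence under strong monotonicity, and Afiouni and Kroer [1] give conditions on the structure of competition that ensure it. Two works are especially close to ours.

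- Gaitonde et al. [13] prove welfare guarantees without convergence, and bound regret against a sequence of per-round pacing multipliers. They examine self-play regret against the best multiplier in hindsight numerically.
- Yang, Kumar and Kroer [19] study obstacles to simultaneous no-regret for paced bidders. They decompose the regret of a primal-dual bidder and, for strongly convex duals, relate it to the variance of her multipliers. The principle that moving multipliers cause regret therefore already appears in their work. Our lower bounds arise from parity alone, with slack budgets. Theorem 2 is statistical, covers strategies that use no multipliers, and has a matching upper bound. We know of no earlier result that identifies this rate, or its dependence on knowledge of the horizon.

Jalota and Ye [14] learn equilibrium prices with buyers who each appear once, so arbitrage across time does not enter their benchmark.

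Several of our tools are borrowed. Lemma 1 is Lagrangian duality, as in [5, 7]. Theorem 2 uses Le Cam's two-point method, and Lemma 2(c) is a fooling-set argument of the kind used in communication complexity. Schedule (2) is related to phased SGD [11] and to recursive regularization for finding small gradients [3, 12]. The tension between accuracy and stability of iterates is studied in [2]. Theorem 4 combines learning multipliers from an initial sample [10] with a smoothing argument for equilibrium existence [9].

## B Omitted proofs

### Proof of Lemma 1

(a) Let $u_t=v_{it}-\langle\lambda,c_t\rangle-(1+\mu)d_{it}$. By the definition of $R_i^*$, every budget-feasible $y$ satisfies
$$U_i(y)\le\sum_tu_ty_t+\mu\rho_iT+TR_i^*(\lambda)\le\sum_t\max\{u_t,0\}+\mu\rho_iT+TR_i^*(\lambda).$$
Now subtract
$$U_i(x_i)=\sum_tu_tx_{it}+\mu\sum_td_{it}x_{it}+T\langle\lambda,z_i\rangle+TR_i(z_i).$$

(b) Let $u_t(\theta)=v_{it}-\theta a_t-d_{it}$. Then $U_i(y)=\min_{|\theta|\le\ell}\sum_tu_t(\theta)y_t$. By the minimax theorem,
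$$\max_yU_i(y)=\min_{|\theta|\le\ell}\sum_t\max\{u_t(\theta),0\}.$$
For every $\theta$ we also have $U_i(x_i)=\sum_tu_t(\theta)x_{it}+\theta S_i-\ell|S_i|$. Subtracting gives (1). ∎

### Proof of Theorem 1

**Price dynamics.** Write $\lambda_{it}=(\nu_{it}+\theta_{it},\,\nu_{it}-\theta_{it})$, so that $b_{it}=3-\nu_{it}-\theta_{it}a_t$. Step 2 of Algorithm 1 maximizes
$$\nu_{it}(z_1+z_2)+\theta_{it}(z_1-z_2)-|z_1-z_2|.$$
If $|\theta_{it}|<1$, every maximizer has the form $(\gamma/2,\gamma/2)$ with $\gamma\in[0,1]$. Here $\gamma=1$ if $\nu_{it}>0$, and $\gamma=0$ if $\nu_{it}<0$. The update is then
$$\nu_{i,t+1}=\nu_{it}+\tfrac\eta2(x_{it}-\gamma),\qquad\theta_{i,t+1}=\theta_{it}+\tfrac\eta2a_tx_{it}.$$

Let $A_t=\sum_{t'<t}a_{t'}$ and $\bar\theta_t=\eta A_t/(2n)$. We claim that, as long as $|\bar\theta_t|$ has not exceeded $3/4$,
$$\frac1n\sum_i\theta_{it}=\bar\theta_t,\qquad|\nu_{it}|\le\frac\eta2,\qquad\max_i\theta_{it}-\min_i\theta_{it}\le\frac{3\eta}2.$$

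These relations hold at $t=1$. If they hold at time $t$, then $|\theta_{it}|<1$ and all bids are positive. The item is therefore sold, which preserves the first relation. Each $\nu_{it}$ moves by at most $\eta/2$, and it moves in the direction of zero whenever it is nonzero. This preserves the second relation. If $a_t=1$, the winner minimizes $\nu_{it}+\theta_{it}$. Her $\theta_{it}$ is thus within $\eta$ of the smallest one, and it rises by $\eta/2$. This preserves the third relation, and the case $a_t=-1$ is symmetric.

Since $n\ge2$, it follows that throughout this period
$$|d_{it}-(3-\bar\theta_ta_t)|\le2\eta\quad\text{for all }i.\tag{3}$$

**Case $\eta T\le2n$.** Take $\epsilon=1$. Then $U_i(y)=\sum_t(2-d_{it})y_t$. In the first $\lceil T/2\rceil$ rounds we have $0\le\bar\theta_t\le1/2$, so each item is sold at a price of at least $2.498$. The winners would gain at least $0.249T$ in total by dropping these items.

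**Case $\eta T>2n$.** Take $\epsilon=n/(\eta T)<1/2$. Then $\mathbb E\bar\theta_t=(t-1)/(2T)$, and $\operatorname{Var}\bar\theta_{T+1}\le\eta^2T/(4n^2)\le1/1600$. By Kolmogorov's inequality, with probability at least $0.84$,
$$\Big|\bar\theta_t-\frac{t-1}{2T}\Big|\le\frac1{16}\quad\text{for all }t\le T+1.$$

Each category has probability at least $1/4$. For large $T$, with probability at least $0.9$, there are at least $\lceil T/20\rceil$ items with $a_t=-1$ and $t\le T/4$, and at least as many with $a_t=1$ and $t-1\ge3T/4$. Suppose both events occur, which has probability at least $1/2$.

By (3), the early items cost at most $3+3/16+2\eta$, and the late items cost at most $3-5/16+2\eta$. Buying $\lceil T/20\rceil$ of each incurs no penalty. Every bidder's hindsight optimum is therefore at least $(1/8-4\eta)T/20\ge0.00605T$.

On the other hand, the identity $\sum_{t\le T}A_ta_t=(A_{T+1}^2-T)/2$ gives
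$$\sum_t\bar\theta_ta_t\le\tfrac12\bar\theta_{T+1}A_{T+1}\le|A_{T+1}|.$$
Every item is sold, so the penalties sum to at least $|A_{T+1}|$. Using (3) again,
$$\sum_iU_i(x_i)\le\sum_t\bar\theta_ta_t+2\eta T-|A_{T+1}|\le0.002T.$$

Hence $\mathrm{Reg}(T)\ge(0.00605n-0.002)T\ge nT/200$ with probability at least $1/2$. As regret is nonnegative, $\mathbb E\,\mathrm{Reg}(T)\ge nT/400\ge T/200$. ∎

### Proof of Lemma 2

Fix the category $a$. Write $w_i=v_i-k_ia\ge1$ and $q_i(v_i)=\max\{b_i(v_i,a),0\}\le v_i+2\ell$. The price faced by one bidder is the $q$ of the other.

(a) If the item is unsold, both prices are $0$. The error of bidder $i$ is then $w_i\ge1$, which contradicts consistency.

When bidder $i$ wins and bidder $j$ loses, consistency says that
$$q_j(v_j)<w_i+1\quad\text{and}\quad q_i(v_i)>w_j-1.\tag{4}$$

(b) By (4) and the cap, bidder $i$ can win only if $v_i\ge v_j-3\ell$. Take $a=1$ and fix $v_j$ at distance more than $3\ell$ from both ends of $V$. This is possible because $M\ge6\ell+3$.

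Bidder $i$ loses at her lowest value and, by (a), wins at her highest. So for some $v$ she loses at $v$ and wins at $v+1$. Applying (4) to these two outcomes gives
$$v-k_i-1<q_j(v_j)<v-k_i+2.$$
The same inequalities hold for $k_i'$. Thus $|k_i-k_i'|<3$, and both numbers are integers.

(c) Take $a=1$, so that $w_1\le v_1-h$ and $w_2\ge v_2+h$. For $a=-1$ the same inequalities hold with the bidders exchanged, and the proof is identical. Our constants satisfy $s=2\ell-h+1$ and $s+1=2h-2$.

If bidder 1 wins at $(v_1,v_2)$, then (4) and the cap give
$$q_2(v_2)<v_1-h+1,\qquad q_1(v_1)>v_2+h-1,\qquad v_2<v_1+s.\tag{5}$$

Consider the injection $\phi(v_1,v_2)=(v_2+s+1,\ v_1+s)$. Suppose a pair and its image both lie in $V^2$ and bidder 1 wins at both. The first inequality of (5) at the image, and the second at the original pair, give
$$q_2(v_1+s)<(v_2+s+1)-h+1=v_2+h-1<q_1(v_1).$$
Bidder 1 then wins at $(v_1,v_1+s)$, contradicting the third inequality of (5).

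The map $\phi$ sends pairs with $v_1\le v_2$ to pairs whose first coordinate is strictly larger than the second. For a pair with $v_1\le v_2$, the image leaves $V^2$ only if $v_2$ is one of the top $s+1$ values. By (5), bidder 1 wins at no more than $s(s+1)$ such pairs.

All her other wins with $v_1\le v_2$ are mapped injectively to losses in the region $v_1>v_2$. Her total number of wins is therefore at most
$$\frac{M(M-1)}2+s(s+1)=\frac{M^2}2-1.\qquad∎$$

### Proof of Theorem 2

As $T\to\infty$, we have $T_{j-1}=(1+o(1))T_j^\beta$. Since $\beta\ge2/3$ and $1-\beta^J/2=\beta$,
$$T_j/T_{j-1}^2\to0,\qquad\epsilon T=(1/4+o(1))\,T_{J-1}.\tag{6}$$
Let $\delta=1/(100M^4)$. It suffices to derive a contradiction, for large $T$, from the assumption that
$$\mathbb E_{P_\sigma}\mathrm{Reg}(T_j)\le\frac{\delta T_{j-1}}{6J}\quad\text{for all }j\in\{1,\dots,J\}\text{ and }\sigma\in\{+,-\}.$$

**Choosing two runs.** The Kullback–Leibler divergence between $P_+$ and $P_-$ is $\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2$. By Pinsker's inequality, the laws of the first $T_0$ inputs are at total variation distance at most $\sqrt{3/32}<1/3$. We can therefore couple a run under $P_+$ with a run under $P_-$, using the same seed, so that the first $T_0$ inputs agree with probability at least $2/3$. Consider three events.

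1. The two runs have the same plans in the first $T_0$ rounds. This has probability at least $2/3$.
2. In both runs, $\mathrm{Reg}(T_j)\le\delta T_{j-1}$ for all $j$. By Markov's inequality and a union bound, this has probability at least $2/3$.
3. In both runs and for all $j$, the sum over $t\le T_j$ of each of the variables
$$a_t,\qquad a_tx_{1t},\qquad a_tx_{2t},\qquad\mathbf 1\{\max_ie_{it}(k_i)\ge1\}\quad(k\in\{-\ell,\dots,\ell\}^2)$$
is within $\delta T_{j-1}$ of the sum of its conditional expectations given the past. The number of these martingales depends only on $J$. By Chebyshev's inequality and (6), this event has probability $1-o(1)$.

For large $T$ the three events intersect. We fix an outcome in their intersection.

**Most plans are consistent.** For run $\sigma$ and horizon $T_j$, let $\theta_i^{\sigma,j}$ attain the minimum in (1), and let $k_i^{\sigma,j}$ be a nearest integer.

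A round with $\max_ie_{it}(k_i^{\sigma,j})\ge1$ contributes at least $1/2$ to $\mathrm{Reg}(T_j)$. There are thus at most $2\delta T_{j-1}$ such rounds up to $T_j$.

Every input has probability at least $1/(3M^2)$. A plan that is not $k^{\sigma,j}$-consistent therefore produces such a round with conditional probability at least $1/(3M^2)$. By event 3,
$$\#\{t\le T_j:\text{the plan of round }t\text{ is not }k^{\sigma,j}\text{-consistent}\}\le9M^2\delta T_{j-1}\le\frac{T_{j-1}}{10M^2}.\tag{7}$$

**The multipliers of the two runs are close.** For $j<J$, (7) shows that some plan among the first $T_j$ rounds of run $\sigma$ is consistent with both $k^{\sigma,j}$ and $k^{\sigma,j+1}$. By (7) and event 1, some plan among the first $T_0$ rounds is consistent with both $k^{+,1}$ and $k^{-,1}$. Applying Lemma 2(b) to these $2J-1$ plans gives
$$\|k^{+,J}-k^{-,J}\|_\infty\le4J-2=\ell-h.\tag{8}$$

**Some multiplier is extreme.** Consider run $+$ at horizon $T$. Each unsold item contributes at least $1$ to the regret, so there are at most $\delta T_{J-1}$ of them. By event 3 and (6),
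$$S_1+S_2\ge\epsilon T-2\delta T_{J-1}\ge T_{J-1}/5.$$
Some bidder $i$ therefore has $S_i\ge T_{J-1}/10$. By (1), $(\ell-\theta_i^{+,J})S_i\le\delta T_{J-1}$. Hence $\ell-\theta_i^{+,J}\le10\delta$, and $k_i^{+,J}=\ell$.

The same argument in run $-$ gives a bidder $i'$ with $k_{i'}^{-,J}=-\ell$. By (8), $k_{i'}^{+,J}\le-h$, so $i'\ne i$. After renaming the bidders, $k_1^{+,J}=\ell$ and $k_2^{+,J}\le-h$.

**Final step.** In run $+$, take a round whose plan is $k^{+,J}$-consistent. By Lemma 2(a) and (c), the conditional expectation of $a_tx_{2t}$ is at least
$$\frac{1+\epsilon}2\Big(\frac12+\frac1{M^2}\Big)-\frac{1-\epsilon}2\Big(\frac12-\frac1{M^2}\Big)\ge\frac1{M^2}.$$
In the remaining rounds it is at least $-1$. By (7) and event 3,
$$S_2\ge\frac T{M^2}-\frac{2T}{10M^2}-\delta T\ge\frac T{2M^2}.$$
But $\theta_2^{+,J}<0$, so (1) gives $\mathrm{Reg}_2(T)\ge\ell S_2>\delta T_{J-1}$. This contradicts event 2. ∎

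### Proof of Lemma 3

We use the following standard facts about gradient flows [6, Théorèmes 3.1 and 3.2].

**Fact.** *Let $F$ be convex and $G$-Lipschitz on $\mathbb R^d$, and let $|\partial F|(y)$ be the least norm of a subgradient at $y$. From every starting point there is a unique Lipschitz curve $u$ with $-u'(r)\in\partial F(u(r))$ for almost every $r\ge0$. Its speed is at most $|\partial F|(u(0))$, and the distance between two such curves is nonincreasing. For all $y$ and $r>0$,*
$$|\partial F|(u(r))\le|\partial F|(y)+\|u(0)-y\|/r.\tag{9}$$

Comparing $u$ with the curve started at $y$ also gives
$$\|u(r)-u(0)\|\le2\|u(0)-y\|+r\,|\partial F|(y).\tag{10}$$

**A common objective.** On $\mathbb R^{nm}$, define
$$F(\lambda)=\mathbb E\max\Big\{p,\ \max_i\big(v_i-\langle\lambda_i,c\rangle\big)\Big\}+\sum_iR_i^*(\lambda_i).$$
This function is convex and $G$-Lipschitz with $G=\sqrt n+1$, and $\|g_t\|\le G$. The auction selects a term attaining the maximum, and $\bar x_{it}\in\partial R_i^*(\lambda_{it})$. Hence the conditional mean $\bar g_t$ of $g_t$ lies in $\partial F(\lambda_t)$, however ties are broken.

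We have $F(0)\le\bar v$, and every term of $F$ is nonnegative. Also, $R_i^*(\lambda_i)$ is at least any coordinate of $\lambda_i$ minus $L$. A point with a coordinate above $\bar v+L$ is therefore worse than $0$. Raising a coordinate from below $-L$ to $-L$ leaves $R_i^*$ unchanged and does not increase the first term. So $F$ has a minimizer $y_0$ with $\|y_0\|\le\Lambda:=\sqrt{nm}\,(\bar v+L)$.

**The iterates follow the flow.** Consider a stage that starts at round $t_0$ and has step size $\eta$. Let $u$ be the flow from $\lambda_{t_0}$, and put $E_j=\lambda_{t_0+j}-u(j\eta)$. Let $t=t_0+j$, and let $\bar\xi$ be the average of $\xi(r)=-u'(r)$ over $[j\eta,(j+1)\eta]$. Then
$$E_{j+1}=E_j-\eta(g_t-\bar\xi).$$

For almost every $r$ in this interval, monotonicity of $\partial F$ gives $\langle\bar g_t-\xi(r),\lambda_t-u(r)\rangle\ge0$. Moreover, $\|u(r)-u(j\eta)\|\le G\eta$. It follows that $\langle\bar g_t-\bar\xi,E_j\rangle\ge-2G^2\eta$, and so
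$$\mathbb E\|E_{j+1}\|^2\le\mathbb E\|E_j\|^2+8G^2\eta^2.$$
Since $E_0=0$, we obtain
$$\|E_j\|_{\mathrm{rms}}\le3G\eta\sqrt j.\tag{11}$$

**Small slopes persist across stages.** Let $u_k$ be the flow started at the first iterate of stage $k$. Let $\tau_k=\eta^{(k)}N_k=L4^{-k}\sqrt N$ and $y_{k+1}=u_k(\tau_k)$. Put
$$r_k=\|u_k(0)-y_k\|_{\mathrm{rms}},\qquad\sigma_k=\big\||\partial F|(y_k)\big\|_{\mathrm{rms}}.$$
Then $r_0\le\Lambda$ and $\sigma_0=0$. By (11) and (9),
$$r_{k+1}\le\frac{3G\tau_k}{\sqrt{N_k}}=\frac{12G\tau_{k+1}}{\sqrt{N_k}},\qquad\sigma_{k+1}\le\sigma_k+\frac{r_k}{\tau_k}.$$
Summing a geometric series gives $\sum_kr_k/\tau_k\le H/\sqrt N$, where $H=\Lambda/L+41G$. In particular, $r_k\le H\tau_k/\sqrt N$ and $\sigma_k\le H/\sqrt N$ for every $k$.

**Conclusion.** Let $\lambda$ be the iterate after any fixed number $j\le N_k$ of steps of stage $k$. By (10) and (11),
$$\|\lambda-u_k(0)\|_{\mathrm{rms}}\le2r_k+\tau_k\sigma_k+\frac{3G\tau_k}{\sqrt{N_k}}\le\frac{4H\tau_k}{\sqrt N}=4HL\,4^{-k}.\tag{12}$$
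Summing over stage $k$ and all later stages proves the first claim.

Dividing (12) by $\eta^{(k)}$ shows that the sum of $g_t$ over any initial segment of stage $k$ has rms norm at most $4HN_k/\sqrt N$. The stages that begin by round $T$ have total length at most $2T+N$. This proves the second claim. ∎

### Proof of Theorem 3

**One horizon.** Apply Lemma 1(a) with $\mu=0$ and $\lambda=\lambda_{i,T+1}$. The error in round $t$ would vanish if $\lambda$ were replaced by $\lambda_{it}$, so it is at most $\|\lambda_{it}-\lambda\|$.

The function $\Gamma_i(\lambda,z)$ is $2$-Lipschitz in $\lambda$. As a function of $z$, it is convex and $(\|\lambda\|+L\sqrt m)$-Lipschitz. Moreover, $\Gamma_i(\lambda_{it},\bar x_{it})=0$ and $Tz_i=\sum_t\bar x_{it}-\sum_tg_{it}$. Therefore
$$T\,\Gamma_i(\lambda,z_i)\le2\sum_t\|\lambda_{it}-\lambda\|+\big(\|\lambda\|+L\sqrt m\big)\Big\|\sum_tg_{it}\Big\|.$$
Combining these bounds,
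$$\mathrm{Reg}_i(T)\le3\sum_t\|\lambda_t-\lambda_{T+1}\|+\big(\|\lambda_{T+1}\|+L\sqrt m\big)\Big\|\sum_tg_t\Big\|.$$

By Lemma 3, the first term has expectation at most $C\sum_k2^kN4^{-k}=2CN$. The same lemma with $t=1$ gives $\|\lambda_{T+1}\|_{\mathrm{rms}}\le C$. By Cauchy–Schwarz, the second term has expectation at most $C(T+N)/\sqrt N$. Summing over the bidders proves the first claim.

**Several horizons.** Write $\beta=\beta_J$ and, in this proof, put $T_0=0$. Call an index $f\ge1$ a *restart index* if $T_{f-1}\le T_f^\beta$. In particular, $1$ is a restart index. For each such $f$, all bidders restart after round $T_{f-1}$, with zero multipliers and $N=\lceil T_f^\beta\rceil$.

Fix $j$, and let $f\le j$ be the last restart index. Then $T_f\ge T_j^{\beta^{j-f}}\ge T_j^{\beta^{J-1}}$. Hence
$$N\le2T_j^\beta,\qquad T_j/\sqrt N\le T_j^{1-\beta^J/2}=T_j^\beta,\qquad T_{f-1}\le T_j^\beta.$$

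Apply Lemma 1(a) with the multiplier $\lambda$ produced by the update in round $T_j$. By convexity, the $\Gamma_i$ term splits between the rounds before and after the restart. The rounds after the restart contribute at most $C(N+T_j/\sqrt N)$ in expectation, as above.

Each earlier round contributes at most $C(1+\|\lambda\|)$, because prices are at most $\bar v+2L$ and $\Gamma_i(\lambda,z)\le2\|\lambda\|+L$. Since $\mathbb E\|\lambda\|\le C$, the total is at most $CT_j^\beta$. ∎

### Proof of Theorem 4

Let $N=\lceil T^{2/3}\rceil$, $W=\bar v+L$ and $\bar\mu=W/\rho$. In the first $N$ rounds, all bidders abstain and record the inputs.

**The recorded market.** For $\pi=(\mu_i,\lambda_i)_i\in([0,\bar\mu]\times[-L,L]^m)^n$, consider the bids
$$b_i=\frac{v_i-\zeta_i-\langle\lambda_i,c\rangle}{1+\mu_i},\tag{13}$$
where the $\zeta_i$ are independent and uniform on $[0,1/T]$. Let $Z_i(\pi)=\mathbb E[cx_i]$ and $Q_i(\pi)=\mathbb E[d_ix_i]$. Define $\hat Z_i$ and $\hat Q_i$ in the same way, with $P$ replaced by the empirical distribution of the recorded inputs. Ties have probability zero, so these functions are continuous in $\pi$.

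By Kakutani's theorem, there is a $\pi$ such that, for every $i$:

- $\mu_i$ minimizes $\mu(\rho_i-\hat Q_i(\pi))$ over $\mu\in[0,\bar\mu]$;
- $\lambda_i$ minimizes $\Gamma_i(\lambda,\hat Z_i(\pi))$ over $\lambda\in[-L,L]^m$.

We fix a measurable choice of such a point. If $\hat Q_i>\rho_i$, then $\mu_i=\bar\mu$ and all bids of bidder $i$ are below $\rho$, which is a contradiction.

Next, $R_i$ extends to the concave function $z\mapsto\max_{z'\in\Delta^m_+}\{R_i(z')-L\|z-z'\|_1\}$ on $\mathbb R^m$, which is $L$-Lipschitz in $\ell_1$. The negative of a supergradient of this extension at $\hat Z_i$ lies in $[-L,L]^m$ and makes $\Gamma_i(\cdot,\hat Z_i)$ vanish. Hence
$$\hat Q_i\le\rho_i,\qquad\mu_i(\rho_i-\hat Q_i)=0,\qquad\Gamma_i(\lambda_i,\hat Z_i)=0.\tag{14}$$

From round $N+1$ on, all bidders use (13) with fresh noise. As soon as some remaining budget is below $W$, they all abstain for the rest of the horizon. Bids are at most $v_{it}+L\le W$, so this profile is admissible.

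**Estimation error.** We use the following bound [18, Theorems 2.6.7 and 2.14.1]. For a uniformly bounded VC-subgraph class, the expected largest deviation of an $N$-sample mean from its expectation is $O(N^{-1/2})$. The constant depends only on the uniform bound and the VC dimension.

As functions of $(v,\zeta,p,c)$, the payment $d_ix_i$ and the coordinates of $cx_i$ are bounded. Their subgraphs are Boolean combinations of a number of halfspaces that depends only on $n$. The bound therefore applies as $\pi$ varies. By Jensen's inequality, it remains valid after the noise is integrated out. Thus
$$\mathbb E\sup_\pi\max_i\big(\|Z_i-\hat Z_i\|+|Q_i-\hat Q_i|\big)\le C/\sqrt N.$$

Let $\tau$ be the number of rounds in which (13) is used, and define
$$Y=\max_i\Big(\|Tz_i-\tau\hat Z_i\|+\Big|\sum_td_{it}x_{it}-\tau\hat Q_i\Big|\Big).$$
Given the recorded inputs, the outcomes of (13) without stopping are i.i.d. Doob's maximal inequality and the previous display give
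$$\mathbb EY\le C\big(\sqrt T+T/\sqrt N\big)\le CT^{2/3}.$$

**Final step.** If bidder $j$ triggers the stop, then (14) gives $\rho_jT-W<\tau\rho_j+Y$. If nobody does, then $T-\tau=N$. In both cases,
$$T-\tau\le N+(W+Y)/\rho.$$

Apply Lemma 1(a) with $(\mu_i,\lambda_i)$. The error is at most $1/T$ in an active round and at most $W$ in an inactive one. By (14), the budget term is at most $\bar\mu\,(Y+W(T-\tau))$. By (14) and the Lipschitz bound on $\Gamma_i$, the last term is at most $2L\sqrt m\,(Y+T-\tau)$. Taking expectations and summing over the bidders gives $\mathbb E\,\mathrm{Reg}(T)\le CT^{2/3}$.

If $P$ is known, the bidders skip the recording phase and use $Z_i,Q_i$ in place of $\hat Z_i,\hat Q_i$. Then $\mathbb EY\le C\sqrt T$, and the regret is $O(T^{1/2})$. ∎
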